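# Largest Dynamic Range of the Robust Multidimensional Chinese Remainder Theorem (MD-CRT) Under a Determinant Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust multidimensional Chinese remainder theorem (MD-CRT) reconstructs an integer vector from erroneous remainders modulo integer matrices. Its dynamic range is the absolute determinant of a least common right multiple of the moduli. We study how large this range can be for $D\times D$ moduli of absolute determinant at most $N$, when the remainder errors are integer vectors of norm at most $\tau$ and may wrap around. For $N\ge(48\tau)^{\max(D,2)}$, we find the exact maximum over any number of moduli and all reconstruction algorithms, and attain it with explicit moduli in time polynomial in $N$. For fixed $D$ and $\tau\to\infty$, its logarithm is asymptotic to $DN/\ln\tau$. The known single-stage conditions on greatest common left divisors allow only $\ln N+O(N/\tau^D)$. We then treat larger errors. For fixed $D\ge2$, the Euclidean norm and $\tau=\lfloor\varepsilon N^{1/D}\rfloor$, recovery of all folding vectors has a sharp threshold at $\varepsilon=\sqrt{\gamma_D}/4$, where $\gamma_D$ is the Hermite constant. Below it, the logarithm of the largest range with at most $L$ moduli has order $\min\{L+\ln N,\,N/\ln N\}$. For $D=1$, the threshold is $\tau=N/8$, and the logarithm of the largest range at any fixed fraction of it is $N/(\ln N\,(\ln\ln N)^{1+o(1)})$.

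## I. Introduction

The Chinese remainder theorem (CRT) recovers a large integer from its remainders modulo small integers, but it is sensitive to noise. The robust CRT removes this sensitivity by giving the moduli a common factor, and it tolerates errors below a quarter of that factor [1]. Xiao, Xia and Wang [3] extended it to integer vectors and matrix moduli $\mathbf M\boldsymbol\Gamma_i$ with pairwise commutative and coprime $\boldsymbol\Gamma_i$. Xiao, Huo and Xia [4] treated general moduli. In both works, the error bound is a quarter of the minimum distance of lattices generated by greatest common left divisors (gcld's) of the moduli.

Two questions underlie this theory: how large the range can be, and how large the errors can be. It was observed in [3] that different algorithms give different error bounds, which leaves open what the best possible performance is. In sub-Nyquist sampling, $|\det\mathbf M_i|$ is the density of the $i$-th sampler and is limited by hardware. One therefore wants the largest dynamic range for given bounds $N$ on the determinants and $\tau$ on the errors.

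The closest earlier work is that of Guo and Xia [5], who solved this problem for $\tau=0$. They also showed that, for $D=2$, a nondiagonal common factor can have a larger minimum distance than any diagonal one under the same determinant constraint. Multi-stage reconstruction, developed in [2] for integers and in [5] for vectors, can improve on the single-stage bound for a given grouping of given moduli. To our knowledge, the range that it can reach has not been estimated. For $D=1$, the trade-off for fixed moduli on a reduced range is characterized in [6], [7], and up to four moduli with a common factor are optimized in [8].

In this paper, we solve the problem exactly for all positive integers with $N\ge(48\tau)^{\max(D,2)}$. Let $\kappa$ be the least integer with $\operatorname{lcm}(1,\dots,\kappa)>4\tau$. The largest dynamic range is

$$\Big(\prod_{p\le N/\kappa}p^{\lfloor\log_pN\rfloor}\Big)^{D},$$

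where $p$ runs over primes. Since $\kappa\sim\ln\tau$, robustness divides the logarithm of the range only by about $\ln\tau$. Under the conditions of [3], [4], it is divided by a factor of order at least $\tau^D$, apart from a term $\ln N$. Our moduli also determine all folding vectors. Under that requirement, diagonal moduli reach a logarithmic range of only $\ln N+O(N/\tau^{D-1})$.

Moreover, we find how large the errors can be. For $D\ge2$ and the Euclidean norm, all folding vectors can be recovered up to any fixed fraction of a quarter of the minimum distance of the densest lattice of determinant $N$, and this limit is sharp. In this regime we determine the order of the logarithmic range for every number of moduli, whereas the conditions of [3], [4] give a range of only $O(N)$. For $D=1$, the limit is $N/8$, and a further factor of about $\ln\ln N$ is lost.

As in [3]–[5], the range is a full period of the remainders. Our upper bounds concern errors that may wrap around the boundary of a fundamental parallelepiped, as a displaced peak of a discrete Fourier transform does. The constructions work with or without wrap-around.

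Section II gives the model and basic tools. Section III proves the exact formula, and Section IV treats large errors. Section V contains comparisons and examples, and Section VI concludes. The lemmas are proved in the Appendix.

*Notations:* The $j$-th entry of a vector $\mathbf x$ is $x(j)$, and $\mathbf e_j$ is the $j$-th unit vector. Unless specified, $\|\cdot\|$ is any norm with $\|\mathbf e_j\|=1$ and $\|\mathbf x\|\ge\|\mathbf x\|_\infty$, such as the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm. The letter $p$ denotes a prime, and $N,\tau$ are positive integers. We put $\Phi(x)=\operatorname{lcm}(1,\dots,\lfloor x\rfloor)$. Implied constants may depend on $D$ and $\varepsilon$.

## II. Preliminaries

We use the following standard facts.

i) *Moduli:* A modulus $\mathbf M$ is a nonsingular $D\times D$ integer matrix. It generates the lattice $\mathrm{LAT}(\mathbf M)=\mathbf M\mathbb Z^D$, which contains $|\det\mathbf M|\,\mathbb Z^D$. The set $\mathcal N(\mathbf M)=\mathbf M[0,1)^D\cap\mathbb Z^D$ represents the residues modulo $\mathbf M$. A least common right multiple (lcrm) $\mathbf R$ of $\mathbf M_1,\dots,\mathbf M_L$ generates $\bigcap_i\mathrm{LAT}(\mathbf M_i)$. The *dynamic range* is $|\det\mathbf R|$. The MD-CRT [3] computes $\mathbf m$ modulo $\mathbf R$ from its residues modulo the $\mathbf M_i$.

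ii) *Lattices* [11]: The minimum distance of a lattice $\Lambda$ is $\lambda(\Lambda)$. In the Euclidean norm, the Hermite constant is $\gamma_D=\max_\Lambda\lambda(\Lambda)^2/(\det\Lambda)^{2/D}$. A lattice attaining it is called densest. It has $D$ independent shortest vectors, and it is hexagonal if $D=2$. Lattices of determinant $1$ and minimum distance at least $c>0$ form a compact set (Mahler's theorem).

iii) *Primes:* For integers $k\ge1$, we have $2^{k-1}\le\Phi(k)<3^k$ [9], [10]. We also use the prime number theorem, which gives $\ln\Phi(x)\sim x$, and Mertens' estimate $\sum_{p\le x}1/p=\ln\ln x+\mathrm{const}+O(1/\ln x)$. The integers in $(x/2,x]$ have lcm $\Phi(x)$.

For $\mathbf m\in\mathbb Z^D$, we observe the residue classes

$$\widetilde{\mathbf r}_i\equiv\mathbf m+\Delta\mathbf r_i \bmod \mathbf M_i,\qquad \Delta\mathbf r_i\in\mathbb Z^D,\quad\|\Delta\mathbf r_i\|\le\tau. \tag{1}$$

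**Definition 1.** The moduli are *$\tau$-robust* if some function of the observations (1) always returns a point within distance $\tau$ of $\mathbf m+\mathrm{LAT}(\mathbf R)$. They are *strongly $\tau$-robust* if the observations always determine all the differences $\Delta\mathbf r_i-\Delta\mathbf r_1$. The largest dynamic ranges of such moduli with all $|\det\mathbf M_i|\le N$ are denoted by $K_D(N,\tau)$ and $K_D^*(N,\tau)$, respectively.

Strong robustness is the recovery of the folding vectors. Indeed, write $\mathbf m+\Delta\mathbf r_i=\mathbf M_i\mathbf n_i+\widetilde{\mathbf r}_i$, so that $\mathbf n_i$ is the usual folding vector when there is no wrap-around. Knowing the error differences is equivalent to knowing all $\mathbf M_i\mathbf n_i-\mathbf M_1\mathbf n_1$. The MD-CRT then gives $\mathbf M_1\mathbf n_1$, and hence $\mathbf m+\Delta\mathbf r_1$, modulo $\mathbf R$. Thus $K_D^*\le K_D$. On the range $\mathbf M_1\mathbf n_1\in\mathcal N(\mathbf R)$ used in [3], [4], every $\mathbf n_i$ is obtained exactly.

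**Proposition 1** (Robust MD-CRT [3], [4]). *Let $\mathbf G_i$ be a gcld of $\mathbf M_1$ and $\mathbf M_i$. The moduli are strongly $\tau$-robust if*

$$\lambda(\mathrm{LAT}(\mathbf G_i))>4\tau\quad\text{for }2\le i\le L. \tag{2}$$

Part (a) of the next lemma is the multi-stage principle of [2], [5].

**Lemma 1.**

(a) *If the moduli are divided into strongly $\tau$-robust groups whose lcrm's are strongly $\tau$-robust, then all the moduli together are strongly $\tau$-robust.*

(b) *If the $\mathbf M_i$ are strongly $\tau$-robust in the $\ell_\infty$ norm and $g$ is a positive integer, then the $g\mathbf M_i$ are strongly $g\tau$-robust in that norm.*

(c) *If $L\ge2$ moduli are strongly $\tau$-robust, then no nonzero vector of any $\mathrm{LAT}(\mathbf M_i)$ is a sum of four integer vectors of norm at most $\tau$.*

**Definition 2.** For real $t>0$, the *$t$-linked* sets of positive integers are defined recursively. Every singleton is $t$-linked. The union of two $t$-linked sets is $t$-linked if their lcm's have gcd greater than $t$.

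Every nonempty finite set is $t$-linked for $t<1$. If $\mathcal S$ is $t$-linked, then $d\mathcal S$ is $dt$-linked.

**Lemma 2.**

(a) *If $\mathcal S$ is $4\tau$-linked, then the moduli $n\mathbf I$, $n\in\mathcal S$, are strongly $\tau$-robust.*

(b) *Let $\mathcal S$ be $t$-linked with lcm $a$, and let $\mathcal D$ be a nonempty finite set of positive integers. Then $\mathcal D\mathcal S=\{ds:d\in\mathcal D,\ s\in\mathcal S\}$ has lcm $a\operatorname{lcm}\mathcal D$. It is $t'$-linked whenever $t'\le t\min\mathcal D$ and $t'<a$.*

## III. The Largest Dynamic Range

We first recall the error-free case.

**Proposition 2** ([5]). *The largest dynamic range of moduli with $|\det\mathbf M_i|\le N$ is $\Phi(N)^D$.*

Define

$$\kappa=\kappa(\tau)=\min\{k\ge1:\Phi(k)>4\tau\},\qquad Q_k=\prod_{p\le N/k}p^{\lfloor\log_pN\rfloor}.$$

The obstruction to robustness comes from large primes. If $p>N/\kappa$, every determinant divisible by $p$ is $ps$ with $s<\kappa$. All these cofactors $s$ divide $\Phi(\kappa-1)\le4\tau$, which is small enough to be hidden by the errors. The following lemma turns this observation into a bound for every algorithm.

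**Lemma 3.** *Let $k$ and $c$ be integers with $2\le k\le\sqrt N$ and $|c|\le2\tau$. Suppose that for every prime $p\in(N/k,N]$ there is a multiple $u_p$ of $\Phi(k-1)$, not divisible by $p$, such that*

$$\operatorname{dist}(u_p-c,\,ps\mathbb Z)\le2\tau\quad\text{for all integers }1\le s\le N/p.$$

*Then*

$$K_D(N,\tau)\le\max\big\{Q_k^D,\ 4\tau\,Q_k^{D-1}N^{D^3\log_2(4\tau+1)}\big\}. \tag{3}$$

*In particular, (3) holds for $k=\kappa$ if $\kappa\le\sqrt N$.*

For the construction, we need to replace a modulus $n\mathbf I$, of determinant $n^D$, by matrices of absolute determinant $n$. Let $D\ge2$, let $b$ be the power of two with $8\tau<b\le16\tau$, and put $G=b^{D-1}$. For $0\le w\le G$, let

$$\mathbf h_w=(1,b,\dots,b^{D-2},G+w)^T.$$

Let $\mathbf H(n,w)$ be the identity matrix with its first row replaced by $(n,-h_w(2),\dots,-h_w(D))$. It has determinant $n$, and its lattice is $\{\mathbf y\in\mathbb Z^D:\mathbf h_w^T\mathbf y\equiv0\bmod n\}$. Let $\mathbf P_j$ exchange coordinates $j$ and $D$. For a power of two $U\le G$, define

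$$\mathcal H(n,U)=\{\mathbf P_j\mathbf H(n,w):1\le j\le D,\ w\in\{0,1,2,4,\dots,U\}\}.$$

This combines Kronecker substitution with the successive doubling familiar from phase unwrapping and phase estimation [12].

**Lemma 4.** *Let $n\ge9b^D/4$.*

(a) *The family $\mathcal H(n,U)$ has lcrm $n\mathbf I$. An integer vector $\mathbf y$ with $\|\mathbf y\|_\infty<b/2$ can be computed from its residue modulo any one member.*

(b) *The observations (1) for $\mathcal H(n,U)$ yield $\mathbf m+\mathbf a$ modulo $n\mathbf I$ for some integer vector $\mathbf a$ with $\|\mathbf a\|_\infty\le n/(6U)+1/2$.*

(c) *The family $\mathcal H(n,G)$ is strongly $\tau$-robust.*

We can now prove the main result.

**Theorem 1** (Largest dynamic range). *If $D\ge1$ and $N\ge(48\tau)^{\max(D,2)}$, then*

$$K_D(N,\tau)=K_D^*(N,\tau)=Q_\kappa^D.$$

*The maximum is attained by explicit moduli with lcrm $Q_\kappa\mathbf I$, for which reconstruction takes time polynomial in $N$.*

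*Proof.* We have $\kappa\ge3$ and $(\kappa-1)(\kappa-2)\le\Phi(\kappa-1)\le4\tau$. This gives $\kappa^2\le11\tau$ for $\kappa\ge4$, and the same bound is trivial for $\kappa=3$. Since $\tau\le\sqrt N/48$,

$$\kappa\le4\tau,\qquad \kappa<N^{1/4}/2. \tag{4}$$

We first prove the upper bound. Put $\nu=\log_2N$. Then $D^2\le\nu^2/31$, $D\log_2(4\tau+1)\le\nu$, and $\log_2(4\tau)\le\nu/2$. Also, $\log_2Q_\kappa\ge N/\kappa-2>2N^{3/4}-2$. Hence the first term in (3) is the larger one, provided that

$$2N^{3/4}\ge2+\nu/2+\nu^4/31.$$

At $N=48^2$, the left side exceeds $665$ and the right side is below $510$. Each term on the right, divided by $N^{3/4}$, decreases for larger $N$. Thus $K_D\le Q_\kappa^D$.

We next construct a $4\tau$-linked set $\mathcal T\subset(N/4,N]$ with lcm $Q_\kappa$. Let

$$\mathcal S=\mathbb Z\cap(\kappa/2,\kappa],\qquad\mathcal D=\mathbb Z\cap(N/(2\kappa),N/\kappa]. \tag{5}$$

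We have $\min\mathcal D>4\tau$ and $\operatorname{lcm}\mathcal S=\Phi(\kappa)>4\tau$. By Lemma 2(b) with $t=4\tau/\min\mathcal D$, the set $\mathcal D\mathcal S$ is $4\tau$-linked, with lcm $C=\Phi(\kappa)\Phi(N/\kappa)$. Here $d$ is the common factor within the group $d\mathcal S$, and $\Phi(\kappa)$ is a common factor of the lcm's of the groups.

For each prime $p\le\sqrt N$, put $q=p^{\lfloor\log_pN\rfloor}$, $s=\lfloor N/q\rfloor<p$, and $n_p=qs\in(N/2,N]$. We claim that $\gcd(n_p,C)>4\tau$.

*Case A:* $p\ge\kappa$. The coprime integers $q/p$ and $s$ are at most $N/\kappa$. So $n_p/p$ divides $C$, and $n_p/p>\sqrt N/2>4\tau$.

*Case B:* $p<\kappa$. The largest power of $p$ not exceeding $N/\kappa$ divides both $n_p$ and $C$. It exceeds $N/\kappa^2>4\tau$.

Adding the $n_p$ to $\mathcal D\mathcal S$ one at a time therefore gives a $4\tau$-linked set $\mathcal T$. Its members are at most $N$ and have no prime factor above $N/\kappa$. Its lcm contains the full power of each $p\le\sqrt N$ and every prime in $(\sqrt N,N/\kappa]$. Hence $\operatorname{lcm}\mathcal T=Q_\kappa$.

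For $D=1$, Lemma 2(a) now gives $K_1^*\ge Q_\kappa$. For $D\ge2$, every $n\in\mathcal T$ satisfies $n>(48\tau)^D/4\ge9b^D/4$. By Lemmas 4, 2(a) and 1(a), the moduli $\bigcup_{n\in\mathcal T}\mathcal H(n,G)$ are strongly $\tau$-robust and have lcrm $Q_\kappa\mathbf I$.

Finally, there are $O(DN\log N)$ moduli, with an absolute implied constant, and $D\le\log_2N$. Algorithm 1 uses only arithmetic on numbers of $O(N)$ bits, so it runs in time polynomial in $N$. ∎

**Algorithm 1** (Steps 1 and 2 are omitted for $D=1$.)

1. For each $n\in\mathcal T$, estimate every coordinate of $\mathbf m$ modulo $n$ by (8) in Appendix C.
2. Use Lemma 4(a) to find the error differences within $\mathcal H(n,G)$. This gives an observation of the form (1) modulo $n\mathbf I$.
3. Merge the observations in the order in which $\mathcal T$ was linked. At each merge, reduce the difference of the two observations modulo the gcd to find the error difference. Correct the second observation and apply the ordinary CRT.
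4. Output all $\Delta\mathbf r_i-\Delta\mathbf r_1$, and $\mathbf m+\Delta\mathbf r_1$ modulo $Q_\kappa\mathbf I$.

In particular, every integer vector in the cube $[\tau,Q_\kappa-\tau)^D$ is reconstructed within $\tau$. The prime number theorem gives the size of this cube.

**Corollary 1.** *For fixed $D$, uniformly over $\tau$ with $(48\tau)^{\max(D,2)}\le N$, we have $\ln K_D(N,\tau)=(D+o(1))N/\kappa(\tau)$ as $N\to\infty$. Moreover, $\kappa(\tau)\sim\ln\tau$ as $\tau\to\infty$.*

## IV. The Largest Remainder Error Bound

### A. Dimension at Least Two

The bound (2) involves the minimum distance of a common divisor. We now show that a quarter of the minimum distance of the moduli themselves can be approached, even when they generate nearly densest lattices. The norm in this subsection is Euclidean.

**Lemma 5.** *Let $D\ge2$, $c>0$ and $0<\rho<\sqrt{\gamma_D}/2$. There is $W_0$ such that the following holds for all $W\ge W_0$. Let $\Lambda\subset\mathbb R^D$ be a lattice with $\det\Lambda=W^D$ and $\lambda(\Lambda)\ge cW$. Let $\mathcal F$ consist of all lattices $\Lambda'\supset\Lambda$ with $1/2\le\det\Lambda'\le1$ and $\lambda(\Lambda')>2\rho$. Then every point within distance $\rho$ of every member of $\mathcal F$ is within distance $\rho$ of $\Lambda$.*

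Let $K_D^*(N,\tau;L)$ be defined as $K_D^*(N,\tau)$, but with at most $L$ moduli.

**Theorem 2** (Threshold for $D\ge2$). *Fix $D\ge2$ and $\varepsilon>0$. Use the Euclidean norm, let $\tau=\lfloor\varepsilon N^{1/D}\rfloor$, and let $N$ be sufficiently large.*

(a) *If $\varepsilon<\sqrt{\gamma_D}/4$, then, uniformly in $L\ge1$,*

$$\ln K_D^*(N,\tau;L)=\Theta\big(\min\{L+\ln N,\ N/\ln N\}\big).$$

(b) *If $\varepsilon>\sqrt{\gamma_D}/4$, then no family of two or more moduli with $|\det\mathbf M_i|\le N$ is strongly $\tau$-robust. Hence $K_D^*(N,\tau)=N$.*

*Proof.* For (b), each $\mathrm{LAT}(\mathbf M_i)$ has a nonzero vector $\mathbf v$ of length at most $\sqrt{\gamma_D}N^{1/D}$. It is a sum of four integer vectors of length at most $\|\mathbf v\|/4+\sqrt D\le\tau$, so Lemma 1(c) applies.

For the upper bound in (a), Lemma 3 gives $\ln K_D=O(N/\ln N)$. Next, consider $L$ strongly robust moduli and fix $\Delta\mathbf r_1=\mathbf 0$. The observations determine all the other errors, and also $\mathbf m$ modulo $\mathbf R$. There are at most $N^L$ observations, and each error has $\Theta(N)$ possible values. Hence $\ln|\det\mathbf R|\le\ln N+O(L)$.

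We prove the lower bound in two steps.

*Step 1: Blocks of $O(\ln N')$ moduli.* Let $N'$ be large and $\tau'=\lfloor N'^{1/D}/48\rfloor$. Use the notation of Section III for $(N',\tau')$, with the $\ell_\infty$ norm. Choose $\mathcal S'\subset\mathcal S$ with lcm $\Phi(\kappa)$ by taking one member for each prime up to $\kappa$. Let $U$ be the power of two in $[\kappa,2\kappa)$. By (4), $U\le G$. For each prime $d\in\mathcal D$, form the block

$$\mathcal B_d=\mathcal H(d\kappa,G)\cup\bigcup_{s\in\mathcal S'}\mathcal H(ds,U).$$

It has lcrm $d\Phi(\kappa)\mathbf I$ and $O(\ln N'+|\mathcal S'|\ln\kappa)=O(\ln N')$ members.

The first family in the block gives its own error differences and $\mathbf m+\Delta\mathbf r_1$ modulo $d\kappa\mathbf I$. For each $s$, Lemma 4(b) gives $\mathbf m+\mathbf a$ modulo $ds\mathbf I$ with $\|\mathbf a\|_\infty\le d/6+1/2$. By (4), $d>N'^{3/4}>48\tau'$, so $\|\mathbf a-\Delta\mathbf r_1\|_\infty<d/2$. Comparison modulo $d$ therefore reveals $\mathbf a-\Delta\mathbf r_1$. We now know $\mathbf m+\Delta\mathbf r_1$ modulo $ds\mathbf I$, and Lemma 4(a) gives the remaining error differences. Thus $\mathcal B_d$ is strongly $\tau'$-robust.

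By Lemmas 1(a) and 2(a), any $j$ blocks together are strongly $\tau'$-robust. Their dynamic range is at least $N'^{3j/4}$, and $\Theta(N'/\ln^2N')$ blocks are available. Each matrix $\mathbf H$ used has absolute determinant in $(N'/4,N']$. By Lemma 4(a), its lattice has minimum distance at least $b/2\ge N'^{1/D}/24$.

*Step 2: Raising the relative error.* Apply Lemma 5 with $\rho=2\varepsilon$ and $c=1/24$, taking $W_0>2\rho/c$. Put

$$V=\max\{W_0,13\varepsilon,1\},\qquad g=\Phi\big(2(4V)^D\big),\qquad N'=\lfloor(4V/g)^DN\rfloor.$$

Then $g\tau'\sim VN^{1/D}/12$, so $g\tau'\ge\tau$ for large $N$. By Lemma 1(b), the matrices $g\mathbf H$ from any $j$ blocks are strongly $\tau$-robust.

For each $\mathbf H$, the lattice $\Lambda=N^{-1/D}\mathrm{LAT}(g\mathbf H)$ satisfies Lemma 5 with $V\le W\le4V$. The family $\mathcal F$ is nonempty, since some point is farther than $\rho$ from $\Lambda$. The index of $\Lambda$ in any $\Lambda'\in\mathcal F$ is at most $2(4V)^D$, and so divides $g$. Hence $\mathcal F$ has bounded size, and $N^{1/D}\Lambda'\subset\mathrm{LAT}(\mathbf H)\subset\mathbb Z^D$. Replace $g\mathbf H$ by bases $\mathbf M_i$ of these integer lattices. Their absolute determinants are at most $N$.

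We check that this group is strongly $\tau$-robust with lcrm $g\mathbf H$. Suppose that two inputs differing by $\mathbf x$ give the same observations. Then $\mathbf x\equiv\boldsymbol\delta_i\bmod\mathbf M_i$, where $\boldsymbol\delta_i$ is the difference of the two errors and $\|\boldsymbol\delta_i\|\le\rho N^{1/D}$. Lemma 5 gives $\mathbf z\in\mathrm{LAT}(g\mathbf H)$ within $\rho N^{1/D}$ of $\mathbf x$. The vector $\mathbf x-\mathbf z-\boldsymbol\delta_i\in\mathrm{LAT}(\mathbf M_i)$ has length at most $2\rho N^{1/D}$, so it vanishes. All $\boldsymbol\delta_i$ are therefore equal, which is strong robustness. The case $\boldsymbol\delta_i=\mathbf 0$ identifies the lcrm.

By Lemma 1(a), we obtain strongly $\tau$-robust families of $O(j\ln N)$ moduli whose logarithmic range is at least a constant times $j\ln N$. Here $j$ is any positive integer up to a constant times $N/\ln^2N$. If $L$ is too small for one block, a single modulus of determinant $N$ gives the claimed order. ∎

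### B. Dimension One

The proof of Lemma 5 uses the connectedness of spheres. For $D=1$, both the threshold and the size of the range are different. We need three lemmas.

**Lemma 6.** *There is $c>0$ such that, for all large real $X$, some $(X/96)$-linked set $\mathcal S\subset(X/32,X]$ satisfies*

$$\ln\operatorname{lcm}\mathcal S\ge\frac{cX}{\ln X\,\ln\ln X\,(\ln\ln\ln X)^2}.$$

**Lemma 7.** *For $0<\theta<1/4$, there is $W_0$ such that the following holds for all integers $W\ge W_0$. If $a$ is a multiple of $\Phi(2W)$ and $2\tau\le\theta a/W$, then the moduli $a/\omega$, for $\omega=W,\dots,2W$, are strongly $\tau$-robust and have lcm $a$.*

**Lemma 8.** *Fix $0<\varepsilon<1$. For large $k$, the real line can be partitioned into $\exp(O(k\ln\ln k/\ln k))$ classes such that any $\xi,\xi'$ in the same class satisfy $\operatorname{dist}((\xi-\xi')/s,\mathbb Z)\le\varepsilon$ for $s=1,\dots,k$.*

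**Theorem 3** (Threshold for $D=1$). *Let $K$ be either $K_1(N,\tau)$ or $K_1^*(N,\tau)$.*

(a) *Uniformly for $8\tau\kappa(\tau)\le N$, we have $\ln K=(1+o(1))N/\kappa(\tau)$ as $N\to\infty$.*

(b) *Fix $0<\varepsilon<1/8$ and let $\tau=\lfloor\varepsilon N\rfloor$. There are $c,C>0$ such that, for large $N$,*

$$\frac{c}{(\ln\ln\ln N)^2}\le\frac{\ln N\,\ln\ln N}{N}\,\ln K\le C\ln\ln\ln N.$$

(c) *If $\tau\ge N/8$, then $K\le8\tau$.*

*Proof.* Part (a) follows from Lemma 3 and the set $\mathcal D\mathcal S$ in (5), which is still $4\tau$-linked.

For the lower bound in (b), choose $\theta\in(2\varepsilon,1/4)$, and take $W_0$ from Lemma 7. Choose an integer $V\ge\max(2,W_0)$ with $2\varepsilon(1+1/V)\le\theta$, and let $g=\Phi(64V)$. Take the set of Lemma 6 for $X=32VN/g$ and multiply it by $g$. The result lies in $(VN,32VN]$ and has an lcm of the required size. It is $(VN/3)$-linked, and hence $4\tau$-linked.

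For each member $a$, put $W=\lceil a/N\rceil\in(V,32V]$. Then $\Phi(2W)$ divides $a$, and $N/(1+1/V)\le a/W\le N$. By Lemmas 7 and 1(a), we may replace each $a$ by the moduli $a/\omega\le N$, keeping strong robustness and the lcm.

For the upper bound in (b), let $k=\lfloor c'\ln N\ln\ln N/\ln\ln\ln N\rfloor$. For small $c'>0$, Lemma 8 gives fewer than $\sqrt N$ classes. For each prime $p\in(N/k,N]$, two of the numbers $y\Phi(k-1)/p$, $0\le y<p$, therefore lie in the same class. Write their difference as $u_p/p$. Then $u_p$ is a multiple of $\Phi(k-1)$ and is not divisible by $p$. For $s\le N/p$, we have $\operatorname{dist}(u_p,ps\mathbb Z)\le\varepsilon ps\le2\tau$. Lemma 3 with $c=0$ gives $\ln K=O(N/k)$.

For (c), the integer $6\tau$ is within $2\tau$ of a multiple of every $n\le8\tau$. This is trivial for $n\le4\tau$, and otherwise $n$ itself is such a multiple. By (7) in Appendix B, a multiple of the lcm lies in $[4\tau,8\tau]$. ∎

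*Remark 1.* In the setting of (b), giving up the full period gains little. By Lemma 8 with $k=N$, two integers in the same class can produce the same observations. So any set of integers that can be reconstructed within $\tau$ has at most $(2\tau+1)\exp(O(N\ln\ln N/\ln N))$ elements.

## V. Comparisons and Numerical Examples

**Proposition 3.** *Fix $D$, and let all $|\det\mathbf M_i|\le N$.*

(a) *If (2) holds, then $\ln|\det\mathbf R|\le\ln N+O(N/\tau^D)$.*

(b) *If $L\ge2$ diagonal moduli are strongly $\tau$-robust, then $\ln|\det\mathbf R|=O(N/\tau^{D-1})$.*

*Proof.* For (a), Minkowski's convex body theorem gives $|\det\mathbf G_i|\ge(4\tau)^D/D!$. So $\mathrm{LAT}(\mathbf M_i)$ has index at most $k=D!\,N/(4\tau)^D$ in $\mathrm{LAT}(\mathbf G_i)$, which contains $\mathrm{LAT}(\mathbf M_1)$. Hence $\Phi(k)\mathbf M_1$ is a common right multiple, and $|\det\mathbf R|\le N\Phi(k)^D$. In the $\ell_\infty$ norm, we may take $k=N/(4\tau+1)^D$.

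For (b), Lemma 1(c) shows that each diagonal entry has absolute value at least $4\tau+1$, and hence at most $k=N/(4\tau+1)^{D-1}$. Thus $|\det\mathbf R|\le\Phi(k)^D$. ∎

At $\tau=\lfloor N^{1/D}/48\rfloor$ with $D\ge2$, the optimal logarithmic range is asymptotic to $D^2N/\ln N$. It is $O(N^{1/D})$ for strongly robust diagonal moduli, and at most $\ln N+O(1)$ under (2).

*Remark 2.* The advantage over diagonal moduli concerns strong robustness. If only an $\ell_\infty$ estimate of $\mathbf m$ is required, the diagonal matrices with one entry $n\in\mathcal T$ and all other diagonal entries $1$ also attain $Q_\kappa^D$.

**Example 1.** Let $D=2$ and use the $\ell_\infty$ norm. Theorem 1 and Proposition 3, with only the estimates $2^{k-1}\le\Phi(k)<3^k$, give the following dynamic ranges.

| $\tau$ | $N$ | $\kappa$ | Under (2) | Diagonal, strongly robust | Theorem 1 |
|---|---|---|---|---|---|
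| 1 | 2304 | 3 | $<10^{92}$ | $<10^{439}$ | $>10^{461}$ |
| 14 | 451584 | 5 | $<10^{138}$ | $<10^{7560}$ | $>10^{54000}$ |

**Example 2.** We illustrate Step 1 of Algorithm 1 for the first row, where $b=G=16$. Take $n=1000$, $\mathbf m=(123,456)^T$, and the moduli

$$\mathbf H(1000,w)=\begin{pmatrix}1000&-(16+w)\\0&1\end{pmatrix},\qquad w=0,1,2,4,8,16.$$

Let the errors be $(1,-1)$, $(0,1)$, $(-1,1)$, $(1,0)$, $(0,-1)$, $(1,1)$. The quantities $z_1,z_2,z_4,z_8,z_{16}$ of Appendix C are $488,944,840,639,344$ modulo $1000$. The centered residues of $2z_w-z_{2w}$ are $32,48,41,-66$. Formula (8) gives $488-29=459$, which is within $3\tau$ of $m(2)$.

## VI. Conclusion

For errors that may wrap around, we have determined the largest dynamic range of the robust MD-CRT whenever $N\ge(48\tau)^{\max(D,2)}$. Robustness removes exactly the primes above $N/\kappa(\tau)$ from the error-free optimum. We have also found the error threshold for $D=1$ and, for recovery of all folding vectors in the Euclidean norm, for every $D\ge2$.

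The gains require many moduli, and we claim no improvement for a fixed small number of them. The leading constant in Theorem 2 and the triple-logarithmic gap in Theorem 3(b) remain open. So does the largest cube that can be reconstructed when the range may be smaller than a full period.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* (a) Each group yields its own error differences. It also yields $\mathbf m$ plus the error of its first member, modulo its lcrm. These are observations of the form (1) for the lcrm's, so they determine the differences between the groups.

(b) With entrywise floors, $\lfloor\widetilde{\mathbf r}_i/g\rfloor\equiv\lfloor\mathbf m/g\rfloor+\boldsymbol\delta_i\bmod\mathbf M_i$, where $\boldsymbol\delta_i=\lfloor(\mathbf m+\Delta\mathbf r_i)/g\rfloor-\lfloor\mathbf m/g\rfloor$ and $\|\boldsymbol\delta_i\|_\infty\le\tau$. So all $\boldsymbol\delta_i-\boldsymbol\delta_1$ are determined. The residues of $\mathbf m+\Delta\mathbf r_i$ modulo $g$ are observed directly. Together these give $\Delta\mathbf r_i-\Delta\mathbf r_1$.

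(c) Suppose that $\mathbf v=\mathbf a'-\mathbf a+\mathbf c-\mathbf c'$ is such a vector of $\mathrm{LAT}(\mathbf M_i)$. Take $\mathbf m=\mathbf 0$, with error $\mathbf a$ at index $i$ and $\mathbf c$ elsewhere. Then take $\mathbf m=\mathbf c-\mathbf c'$, with error $\mathbf a'$ at index $i$ and $\mathbf c'$ elsewhere. The observations agree, but the error differences differ by $\mathbf v$. ∎

*Lemma 2.* (a) For two moduli $a\mathbf I$ and $a'\mathbf I$, the error difference is known modulo $\gcd(a,a')$, and its entries have absolute value at most $2\tau$. It is therefore determined if the gcd exceeds $4\tau$. Now use induction and Lemma 1(a).

(b) Each $d\mathcal S$ is $t'$-linked and has lcm $da$. The lcm of any union of these sets is a multiple of $a>t'$, so they can be joined one at a time. ∎

### B. Proof of Lemma 3

Consider $\tau$-robust moduli with $|\det\mathbf M_i|\le N$. For any integer $x$ and any $j$,

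$$\operatorname{dist}(x,n\mathbb Z)\le2\tau\quad\text{for all }1\le n\le N \tag{6}$$

implies

$$\operatorname{dist}(x\mathbf e_j,\mathrm{LAT}(\mathbf R))\le2\tau. \tag{7}$$

Indeed, (6) gives $x\mathbf e_j\equiv(a_i-a_i')\mathbf e_j\bmod\mathbf M_i$ for integers $|a_i|,|a_i'|\le\tau$. The input $x\mathbf e_j$ with errors $a_i'\mathbf e_j$ and the input $\mathbf 0$ with errors $a_i\mathbf e_j$ give the same observations. They therefore have the same estimate, which proves (7).

The group $A=\mathbb Z^D/\mathrm{LAT}(\mathbf R)$ is annihilated by $\Phi(N)$. Let $\mathcal P$ be the set of primes above $N/k$ that divide $|A|$. Write $A=A_0\oplus\bigoplus_{p\in\mathcal P}A_p$, where $A_p$ is the $p$-primary part. Then $Q_kA_0=0$. Since $p^2>N$, we also have $pA_p=0$, so $|A_p|\le N^D$. If $\mathcal P$ is empty, then $|A|\le Q_k^D$.

Otherwise, for each $T\subset\mathcal P$, choose an integer $x_T$ with

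$$x_T\equiv u_p\bmod p\quad(p\in T),\qquad x_T\equiv0\bmod\ \Phi(N)\Big/\prod_{p\in T}p.$$

Let $n\le N$. If $n$ has no prime factor in $T$, then $n$ divides $x_T$. Otherwise $n=ps$ with $p\in T$ and $s<k$. In that case $s$ divides both $x_T$ and $u_p$, so $x_T\equiv u_p\bmod n$. Thus $x_T-c$ satisfies (6). By (7), the class of $x_T\mathbf e_j$ in $A$ has a representative within $2\tau$ of $c\mathbf e_j$.

Let $\mathcal P_j$ consist of those $p\in\mathcal P$ for which $\mathbf e_j$ has a nonzero component in $A_p$. These sets cover $\mathcal P$. For $T\subset\mathcal P_j$, the class of $x_T\mathbf e_j$ is zero in $A_0$, and is nonzero in $A_p$ exactly when $p\in T$. These classes are distinct, so $2^{|\mathcal P_j|}\le(4\tau+1)^D$. Hence $|\mathcal P|\le D^2\log_2(4\tau+1)$.

A nonempty $T\subset\mathcal P_j$ also gives a nonzero vector $\mathbf w$ with $\|\mathbf w\|_\infty\le4\tau$ that vanishes in $A_0$. So $A_0$ is a quotient of $\mathbb Z^D/(Q_k\mathbb Z^D+\mathbb Z\mathbf w)$. The order of this group is $Q_k^{D-1}\gcd(Q_k,w(1),\dots,w(D))\le4\tau Q_k^{D-1}$. This proves (3).

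For $k=\kappa$, take $u_p=\Phi(\kappa-1)\le4\tau$ and $c=\lfloor\Phi(\kappa-1)/2\rfloor$. ∎

### C. Proof of Lemma 4

(a) Every lattice of the family contains $n\mathbb Z^D$. Since $\mathbf h_1-\mathbf h_0=\mathbf e_D$, a vector in all the lattices has every coordinate divisible by $n$.

If $\|\mathbf y\|_\infty\le b/2-1$, then $|\sum_{i<D}b^{i-1}y(i)|<G/2$ and $|\mathbf h_w^T\mathbf y|<b^D<n/2$. The residue therefore determines the integer $\mathbf h_w^T\mathbf y$. Dividing by $G+w$ and rounding gives $y(D)$. The other entries are the balanced base-$b$ digits of what remains.

(b) It suffices to treat coordinate $D$. Index the observations and errors by $w$, and put

$$z_w=\mathbf h_w^T\widetilde{\mathbf r}_w-\mathbf h_0^T\widetilde{\mathbf r}_0\equiv w\,m(D)+\eta_w\bmod n,$$

where $\eta_w=\mathbf h_w^T\Delta\mathbf r_w-\mathbf h_0^T\Delta\mathbf r_0$. Since $b-1\ge8\tau$,

$$|\eta_w|\le\tau\Big(3G+\frac{2(G-1)}{b-1}\Big)<\Big(3\tau+\frac14\Big)G<\frac38b^D\le\frac n6.$$

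Thus the residue $c_w\in(-n/2,n/2]$ of $2z_w-z_{2w}$ equals $2\eta_w-\eta_{2w}$. Telescoping over the powers of two gives

$$z_1-\sum_{w=1,2,4,\dots,U/2}\frac{c_w}{2w}\equiv m(D)+\frac{\eta_U}{U}\bmod n. \tag{8}$$

Rounding the left side proves (b).

(c) For $U=G$, we have $|\eta_G/G|<3\tau+1/4$, so rounding gives $\|\mathbf a\|_\infty\le3\tau$. Subtracting the estimate from the $i$-th observation gives $\Delta\mathbf r_i-\mathbf a$ modulo the $i$-th modulus. Its $\ell_\infty$ norm is at most $4\tau<b/2$, so (a) recovers it. All error differences follow. ∎

### D. Proof of Lemma 5

We first prove a geometric fact.

*Claim. If $\Gamma$ is a densest lattice in dimension $D\ge2$ and $q$ is prime, then some point of $q^{-1}\Gamma$ has distance at least $\lambda(\Gamma)/2$ from $\Gamma$.*

Normalize $\lambda(\Gamma)=1$. For $q=2$, take half of a shortest vector. Now let $q$ be odd. If $\mathbf t=\sum_i\alpha_i\mathbf v_i$ is a convex combination of lattice points, then every other lattice point $\mathbf z$ satisfies

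$$\|\mathbf z-\mathbf t\|^2=\sum_i\alpha_i\|\mathbf z-\mathbf v_i\|^2-\sum_{i<j}\alpha_i\alpha_j\|\mathbf v_i-\mathbf v_j\|^2\ge1-\sum_{i<j}\alpha_i\alpha_j\|\mathbf v_i-\mathbf v_j\|^2. \tag{9}$$

Choose nonparallel shortest vectors $\mathbf v,\mathbf w$ with the largest possible inner product $\mu\in[0,1/2]$. Put $\alpha=(q-1)/(2q)$ and $\mathbf t=\alpha(\mathbf v+\mathbf w)$. The squared distance from $\mathbf t$ to $\mathbf v$ or $\mathbf w$ is at least $1-3\alpha(1-\alpha)\ge1/4$. By (9), the squared distance to any lattice point other than $\mathbf 0,\mathbf v,\mathbf w$ is at least $1-2\alpha+2\alpha^2\ge1/2$. Finally, $\|\mathbf t\|^2=2\alpha^2(1+\mu)\ge1/4$, unless $q=3$ and $\mu<1/8$.

In this remaining case $D\ge3$, because the hexagonal lattice has $\mu=1/2$. Take independent shortest vectors $\mathbf u,\mathbf v,\mathbf w$, with signs chosen so that $\|\mathbf u+\mathbf v+\mathbf w\|^2\ge3$. Their centroid has squared distance at least $(6-10/8)/9>1/4$ from each of them. By (9), its squared distance from every other lattice point is at least $1/3$. This proves the claim.

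Now choose a basis $\mathbf A$ of a densest lattice $\Gamma$ with $1/2<\det\Gamma<1$ and $\lambda(\Gamma)>2\rho$. Suppose that there are counterexamples $(W,\Lambda,\mathbf x)$ to the lemma with $W\to\infty$. We pass to subsequences freely. By Mahler's theorem, $\Lambda=\mathrm{LAT}(W\mathbf B)$ with $\mathbf B$ tending to a nonsingular matrix. After translating $\mathbf x$ by a vector of $\Lambda$, write $\mathbf x=W\mathbf B\boldsymbol\xi$ with $\boldsymbol\xi\to\boldsymbol\xi_\infty$.

Fix an orthogonal matrix $\mathbf T$, and take integer matrices $\boldsymbol\Omega=W\mathbf A^{-1}\mathbf T\mathbf B+o(W)$. The lattice with basis $W\mathbf B\boldsymbol\Omega^{-1}$ contains $\Lambda$. This basis tends to $\mathbf T^{-1}\mathbf A$, so the lattice eventually belongs to $\mathcal F$. The coordinates of $\mathbf x$ in this basis are $\boldsymbol\Omega\boldsymbol\xi$. Consequently,

$$\boldsymbol\Omega\boldsymbol\xi\to\mathbf y\bmod\mathbb Z^D\quad\Longrightarrow\quad\operatorname{dist}(\mathbf A\mathbf y,\Gamma)\le\rho. \tag{10}$$

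*Case A:* For some $j$, either $\xi_\infty(j)$ is irrational or $W|\xi(j)-\xi_\infty(j)|\to\infty$. Then, for every real $y$, there are integers $k=o(W)$ with $k\xi(j)\to y\bmod1$. If $\xi_\infty(j)$ is irrational, this follows from the density of its multiples and a diagonal argument. If it is rational, take $k$ divisible by its denominator. Then $k\xi(j)\equiv k(\xi(j)-\xi_\infty(j))$ goes around the circle in steps tending to zero, and completes a turn with $k=o(W)$.

Round the entries of $W\mathbf A^{-1}\mathbf B$ to obtain $\boldsymbol\Omega_0$, and assume that $\boldsymbol\Omega_0\boldsymbol\xi$ converges modulo $\mathbb Z^D$. By adding such integers $k$ to the entries of the $j$-th column, we can realize any $\mathbf y$ in (10). Taking $\mathbf A\mathbf y$ to be half of a shortest vector gives a contradiction.

*Case B:* Otherwise, $\boldsymbol\xi_\infty$ is rational and $W\mathbf B(\boldsymbol\xi-\boldsymbol\xi_\infty)$ tends to a vector $\mathbf a$. Let $q$ be the order of $\boldsymbol\xi_\infty$ modulo $\mathbb Z^D$. As $\mathbf E$ runs over the integer matrices with entries in $[0,q)$, the vector $\mathbf E\boldsymbol\xi_\infty$ takes every value in $q^{-1}\mathbb Z^D/\mathbb Z^D$. So for any $\mathbf T$ and any $\mathbf t\in q^{-1}\Gamma$, we can choose $\boldsymbol\Omega=W\mathbf A^{-1}\mathbf T\mathbf B+O(1)$ with $\boldsymbol\Omega\boldsymbol\xi_\infty\equiv\mathbf A^{-1}\mathbf t$. Then (10) gives $\operatorname{dist}(\mathbf t+\mathbf T\mathbf a,\Gamma)\le\rho$.

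Thus the sphere with center $\mathbf t$ and radius $\|\mathbf a\|$ is covered by the disjoint closed balls of radius $\rho$ around the points of $\Gamma$. The sphere is connected because $D\ge2$, so it lies in one ball. Hence $\|\mathbf a\|\le\rho$ and $\operatorname{dist}(\mathbf t,\Gamma)\le\rho$. If $q>1$, this contradicts the claim for a prime factor of $q$.

If $q=1$, then $\mathbf z=W\mathbf B\boldsymbol\xi_\infty$ lies in $\Lambda$, and $\|\mathbf x-\mathbf z\|\le\rho+o(1)$. Take $\Lambda'\in\mathcal F$ as above, so that $\lambda(\Lambda')\to\lambda(\Gamma)>2\rho$. The point of $\Lambda'$ within $\rho$ of $\mathbf x$ must eventually be $\mathbf z$. Then $\operatorname{dist}(\mathbf x,\Lambda)\le\rho$, again a contradiction. ∎

### E. Proof of Lemma 6

For $r=0,\dots,4$ and all large $X$, we construct an $X/(6\cdot2^r)$-linked subset of $(X/2^{r+1},X]$ whose lcm has logarithm at least $f_r(X)$.

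For each $j\ge0$ with $3^j\le X$, choose $n_j=3^j2^{a_j}\in(X/2,X]$. Then $\gcd(n_j,n_{j+1})=n_{j+1}/3>X/6$, and the lcm of the $n_j$ exceeds $X^2/6$. So we may take $f_0(X)=\ln(X^2/6)$.

Suppose that $Y\to\infty$, $Y=o(X)$ and $f_r(Y)\ge\ln X$. Multiply the level-$r$ set for $Y$ by the integers in $(X/(2Y),X/Y]$. By Lemma 2(b), this gives a level-$(r+1)$ set for $X$. Its lcm is at least $\Phi(X/Y)$, so we may take $f_{r+1}(X)=X/(2Y)$. With suitably large constants $C_r$, the successive choices

$$Y=C_0\sqrt X,\quad C_1\ln^2X,\quad C_2\ln X(\ln\ln X)^2,\quad C_3\ln X\ln\ln X(\ln\ln\ln X)^2$$

satisfy $f_r(Y)\ge\ln X$ for $r=0,1,2,3$. The last one proves the lemma. ∎

### F. Proof of Lemma 7

Already $a/W$ and $a/(W+1)$ have lcm $a$. Choose an integer $J\ge1/(2-8\theta)$, and $W_0\ge J$ with $\theta(1+J/W_0)<1/4$.

Suppose that two inputs differing by $x$ give the same observations. Then $x\equiv\delta_\omega\bmod a/\omega$, where $\delta_\omega$ is the difference of the errors and $|\delta_\omega|\le2\tau$. We must show that all $\delta_\omega$ are equal. Changing signs if necessary, let $x/a\equiv\xi\bmod1$ with $0\le\xi\le1/2$. Put $\beta_\omega=\omega\delta_\omega/a$. Then $\beta_\omega\equiv\omega\xi\bmod1$ and $|\beta_\omega|\le\theta\omega/W\le2\theta$. So each $\beta_{\omega+1}-\beta_\omega$ equals $\xi$ or $\xi-1$.

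For $\omega\le W+J$, we have $|\beta_\omega|<1/4$. The first $J$ differences therefore equal $\xi$, and $J\xi<1/2$. It follows that $\xi-1<-4\theta$, so every difference equals $\xi$.

The numbers $\beta_{2W}$ and $2\beta_W$ are congruent modulo $1$ and lie in $(-1/2,1/2)$, so they are equal. Hence $\beta_W=W\xi$. Thus $\beta_\omega=\omega\xi$ and $\delta_\omega=a\xi$ for all $\omega$. ∎

### G. Proof of Lemma 8

We separate the denominators having a large prime factor, as Bleicher and Erdős did in counting sums of unit fractions [13]. Let $a$ be the lcm of those $s\le k$ with no prime factor above $k/\ln k$. Then $\ln a=O(k/\ln k)$. By Mertens' estimate, the number of remaining $s\le k$ is at most

$$\sum_{k/\ln k<p\le k}\frac kp=O\Big(\frac{k\ln\ln k}{\ln k}\Big).$$

Classify $\xi$ by the interval of length at most $\varepsilon$ that contains $\xi\bmod a$, among $\lceil a/\varepsilon\rceil$ such intervals. For each remaining $s$, also record the interval of length at most $\varepsilon$ that contains $\xi/s\bmod1$, among $\lceil1/\varepsilon\rceil$ intervals. These classes have the stated number and property. ∎
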